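\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\title{\LARGE\bf Spectral Limits of Average Consensus with Positive Definite Matrix Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{meth}{Method}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\maketitle

\begin{abstract}
We study the spectra of linear systems in which $n$ agents with states in $\R^m$ reach average consensus through symmetric positive definite matrix weights, where the two directions of a link may have different weights. For scalar weights, a theorem of Dmitriev and Dynkin keeps every damping ratio at least $\sin(\pi/n)$. For matrix weights, we prove that the damping ratios of the $(n-1)m$ nonzero eigenvalues sum to at least $nm/2$. For all $n,m\ge2$, the largest number of these ratios that can be made arbitrarily small at the same time is exactly $2\lfloor (n-2)m/4\rfloor$. We also determine the region filled by the eigenvalues for all $n\ge3$ and $m\ge2$. Finally, we show that every switched linear system of order $d$ with a strict common quadratic Lyapunov function is similar to a direct summand of such a switched system with three agents and $m=2d$. For three agents and even $d$, this value of $m$ cannot be lowered.
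\end{abstract}

\section{INTRODUCTION}

Agents that must agree on a position or a velocity exchange vectors, and the gain of a link between them is then a matrix. Once convergence is guaranteed, the next question is how strongly the network can oscillate on its way to agreement. The usual measure is the damping ratio $\zeta(\lambda)=|\re\lambda|/|\lambda|$ of each nonzero eigenvalue $\lambda$.

For the scalar protocols of \cite{OM} the answer is classical. By the theorem of Dmitriev and Dynkin \cite{DD} (see \cite{AC} for Laplacian matrices), $n$ agents with nonnegative weights always have $\zeta(\lambda)\ge\sin(\pi/n)$, and the directed ring attains this value. Simultaneous diagonalization extends the bound to positive definite weights that commute with each other.

Wang, Shi, Xiao and Wang \cite{WSXW} formulated the consensus problem for states in $\R^m$ and obtained two results of different kinds. First, if $\lim_{t\to\infty}e^{At}$ exists and the null space of $A$ has dimension $m$, then $A$ is similar to an average consensus system \cite[Remark 4.1]{WSXW}. Thus average consensus alone imposes nothing on the damping. Second, systems with positive definite weights and a suitable common consensus function converge under arbitrary switching \cite[Theorem 5.1]{WSXW}. We ask how much of the spectral freedom in the first result is left under the assumptions of the second.

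Later work on matrix weights gives conditions for convergence, on undirected graphs \cite{TA} and on directed graphs \cite{Niu}. The closest structural result is that of De las Cuevas, Drescher and Netzer \cite{DDN}, who showed that the Birkhoff--von Neumann theorem fails for doubly stochastic arrays of positive semidefinite blocks. One therefore cannot expect to reduce our systems to directed rings. To our knowledge, no replacement for the Dmitriev--Dynkin bound has been given.

We show that the bound on each damping ratio is replaced by a bound on their sum:
\[
\sum_{j=1}^{(n-1)m}\zeta(\lambda_j)\ \ge\ \frac{nm}{2}.
\]
For $m\ge2$, this inequality and the pairing of conjugate eigenvalues are the only restrictions on the number of almost undamped modes. That number is $0$ for scalar weights, and it is $2\lfloor(n-2)m/4\rfloor$ for all $n,m\ge2$. In a large network it is nearly half of the spectrum.

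Section 2 defines the systems. Section 3 proves the inequality, and Section 4 constructs the extremal systems. Section 5 finds the region filled by a single eigenvalue. Section 6 returns to similar transformation and switching, and Section 7 concludes. A standard perturbation lemma is proved in the Appendix.

\section{PRELIMINARIES}

Let $n\ge2$, and consider
\begin{equation}\label{sys}
\dot x_i=\sum_{j\ne i}A_{ij}(x_j-x_i),\qquad x_i\in\R^m,\quad i=1,\dots,n.
\end{equation}
We write this as $\dot x=Ax$, with $A_{ii}=-\sum_{j\ne i}A_{ij}$. The notation $S\succ0$ means that $S$ is symmetric and positive definite, and $N(S)$ is the null space of $S$. Eigenvalues are counted with algebraic multiplicity.

We call $A$ {\it admissible} if

1) $A_{ij}\succ0$ for all $i\ne j$;

2) there are $F_1,\dots,F_n\succ0$ with sum $I$ such that $[F_1,\dots,F_n]A=0$ and $F_iA_{ij}=A_{ij}F_i$ for all $i,j$.

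\noindent These are the subsystems allowed in \cite[Theorem 5.1]{WSXW}, and their consensus function is $\sum_iF_ix_i$. We call $A$ {\it balanced} if it is admissible with $F_i=I/n$, which is the case of average consensus. Our main bounds hold for all admissible systems, and all our constructions are balanced.

A {\it block Laplacian} is a matrix $L$ given by
\begin{equation}\label{lap}
(Lx)_i=\sum_{j\ne i}W_{ij}(x_i-x_j),\qquad
D_i:=\sum_{j\ne i}W_{ij}=\sum_{j\ne i}W_{ji},
\end{equation}
with all $W_{ij}\succ0$. We do not require $W_{ij}=W_{ji}$. Thus $A$ is balanced if and only if $-A$ is a block Laplacian. Put $D=\diag(D_1,\dots,D_n)$.

\begin{lem}\label{basic}
If $L$ is a block Laplacian, then $L$, $L^T$ and $L+L^T$ all have the null space $\{\one\otimes b:b\in\R^m\}$, and
\begin{equation}\label{key}
L^TD^{-1}L\preceq L+L^T .
\end{equation}
If $n\ge3$, the two sides of (\ref{key}) are not equal.
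\end{lem}

\begin{proof}
Both $L$ and $L^T$ annihilate $\one\otimes b$. By (\ref{lap}),
\begin{equation}\label{dir}
x^T(L+L^T)x=\sum_{i\ne j}(x_i-x_j)^TW_{ij}(x_i-x_j),
\end{equation}
which gives the null spaces. Let $y=D^{-1}Lx$, so that $\sum_jW_{ij}(x_i-x_j)=D_iy_i$. Expanding the squares, we obtain
\[
x^T(L+L^T-L^TD^{-1}L)x=\sum_{i\ne j}(x_i-x_j-y_i)^TW_{ij}(x_i-x_j-y_i)\ge0 .
\]
If $n\ge3$ and $x_2\ne x_3$, the terms $(1,2)$ and $(1,3)$ cannot both vanish.
\end{proof}

Let $A$ be admissible and $\Theta=\diag(F_1,\dots,F_n)$. Then $L=-\Theta A$ is a block Laplacian with weights $F_iA_{ij}$. Set
\[
\hat L=\Theta^{-1/2}L\Theta^{-1/2},\qquad \hat D=\Theta^{-1/2}D\Theta^{-1/2}.
\]
The matrix $\hat L$ is similar to $-A$. Let the columns of $U$ be an orthonormal basis of $N(\hat L)^\perp$. By Lemma \ref{basic},
\begin{equation}\label{red}
\hat L=UMU^T,\qquad M+M^T\succ0,
\end{equation}
where $M$ has order $(n-1)m$. Hence $A$ has exactly $(n-1)m$ nonzero eigenvalues $\lambda_j$. They are the eigenvalues of $-M$, and their real parts are negative.

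\section{A LOWER BOUND ON THE TOTAL DAMPING}

\subsection{The Inequality}

\begin{thm}\label{total}
The nonzero eigenvalues of an admissible system satisfy
\begin{equation}\label{sum}
\sum_j\zeta(\lambda_j)\ge\frac{nm}{2},\quad\text{or equivalently}\quad
\sum_j\bigl(1-\zeta(\lambda_j)\bigr)\le\frac{(n-2)m}{2}.
\end{equation}
If $n\ge3$, each of them also satisfies
\begin{equation}\label{single}
1-\zeta(\lambda_j)^2<\frac{(n-2)m}{4}.
\end{equation}
\end{thm}

\begin{proof}
Let $R$ and $R'$ be the symmetric parts of $M$ and $M^{-1}$, with $M$ as in (\ref{red}). Write $M=R^{1/2}(I+Z)R^{1/2}$, where $Z$ is real and skew-symmetric. The symmetric part of $(I+Z)^{-1}$ is $(I+Z^TZ)^{-1}$, so
\[
C:=R^{1/2}R'R^{1/2}=(I+Z^TZ)^{-1},\qquad 0\prec C\preceq I .
\]

We first bound $\tr C$ from below. Let $G=U^T\hat D^{-1}U$. Inequality (\ref{key}) is equivalent to $M^TGM\preceq M+M^T$, that is, to $G\preceq2R'$. Since $D$ is the block diagonal part of $L$,
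\begin{equation}\label{trC}
nm=\tr(D^{-1}L)=\tr(GM)=\tr(GR)\le2\tr(R'R)=2\tr C .
\end{equation}
For $n\ge3$ the inequality is strict, because $G\ne2R'$ and $R\succ0$.

Next choose a complex orthonormal basis $\{v_j\}$ in which $M$ is triangular. Then $v_j^*Mv_j=-\lambda_j$ and $v_j^*M^{-1}v_j=-1/\lambda_j$, and therefore
\[
(v_j^*Rv_j)(v_j^*R'v_j)=\zeta(\lambda_j)^2 .
\]
The matrix
\[
R'^{1/2}R^{1/2}=\sum_j(R'^{1/2}v_j)(R^{1/2}v_j)^*
\]
has trace norm $\tr C^{1/2}$, while the $j$th summand has trace norm $\zeta(\lambda_j)$. The triangle inequality gives
\[
\sum_j\zeta(\lambda_j)\ge\tr C^{1/2}\ge\tr C\ge nm/2 .
\]

Finally, let $n\ge3$ and let $\tau$ be the largest singular value of $Z$. If $Mv=-\lambda v$, $\|v\|=1$ and $w=R^{1/2}v$, then $-\lambda=\|w\|^2+w^*Zw$, and the last term is imaginary. Hence $1-\zeta(\lambda)^2\le\tau^2/(1+\tau^2)$. The nonzero singular values of a real skew-symmetric matrix have even multiplicity. So the strict form of (\ref{trC}) gives
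\[
\frac{2\tau^2}{1+\tau^2}\le\tr(I-C)<(n-1)m-\frac{nm}{2},
\]
which proves (\ref{single}).
\end{proof}

\begin{rem}
The eigenvalues of $C^{1/2}$ are the cosines of the phases of $M$. The step $\sum\zeta(\lambda_j)\ge\tr C^{1/2}$ also follows from the known majorization of eigenvalue arguments by phases \cite{WCKQ}. The short argument above is the one which shows that a measurement cannot decrease quantum fidelity \cite{FC}. The network enters only through (\ref{trC}).
\end{rem}

\begin{rem}
The proof of (\ref{sum}) also covers sparse networks. In (\ref{lap}) it is enough that $W_{ij}\succeq0$ and that $N(L+L^T)$ consists of the vectors $\one\otimes b$, since this already forces $D\succ0$.
\end{rem}

\subsection{An Example}

The following system shows that a single damping ratio can tend to zero. Its weights are a rearrangement of the quantum permutation matrix built from two projections in \cite{SW}.

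\begin{exa}\label{four}
Let $n=4$ and $m=2$. Let $P$ and $Q$ be the orthogonal projectors onto the lines in $\R^2$ at angles $0$ and $\theta$, where $0<\theta<\pi$. Put
\[
W_{12}=W_{34}=P,\qquad W_{14}=W_{32}=I-P,
\]
\[
W_{21}=W_{43}=Q,\qquad W_{23}=W_{41}=I-Q,
\]
and let the other weights be zero. All row and column sums equal $I$, so $L=I-W$. On vectors $(y,z,y,z)$, the matrix $W$ exchanges $y$ and $z$. On vectors $(y,z,-y,-z)$, it acts by
\[
(y,z)\mapsto\bigl((2P-I)z,\ (2Q-I)y\bigr).
\]
The product of these two reflections is a rotation through $\pm2\theta$. Hence the nonzero eigenvalues of $L$ are
\[
2,\quad 2,\quad 1+e^{\pm\ii\theta},\quad 1-e^{\pm\ii\theta}.
\]
The last pair has damping ratio $\sin(\theta/2)$. As $\theta\to0$, the sum of all six ratios tends to $4=nm/2$. Adding $\varepsilon I$ to every weight makes the weights positive definite and adds $4\varepsilon$ to each of the six eigenvalues.
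\end{exa}

\section{THE NUMBER OF LIGHTLY DAMPED MODES}

Nonreal eigenvalues come in pairs, so (\ref{sum}) leaves room for at most
\[
\nu(n,m)=2\left\lfloor\frac{(n-2)m}{4}\right\rfloor
\]
almost undamped modes. We now attain this number for all $n,m\ge2$.

\subsection{Locked Circulations}

A weight that is very large in a direction $a$ forces two agents to agree in that direction. We use such constraints to suppress the symmetric part of $L$ while keeping its skew-symmetric part. That strong damping can produce weakly damped modes is well known \cite{FW}. Here the constraints must also be compatible with the balance condition in (\ref{lap}).

We identify $a\in\R^m$ with the linear form $y\mapsto a^Ty$, and write $ab$ for the product of two linear forms. A {\it locked circulation} is a finite set $E$ of arcs $e=(i\to j)$ between distinct agents, with parallel arcs allowed. Each arc has a label $(a_e,b_e)\in\R^m\times\R^m$. We call $a_e$ its {\it lock} and $a_eb_e$ its {\it flow}. At every agent we require that

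(C1) the total incoming flow equals the total outgoing flow;

(C2) the locks of all incident arcs are linearly independent.

\noindent For $e=(i\to j)$, put $\Delta_ex=x_j-x_i$. Define
\[
X=\{x:a_e^T\Delta_ex=0\text{ for all }e\},\qquad
Y=\{x\in X:b_e^T\Delta_ex=0\text{ for all }e\}.
\]
By (C2), the equations defining $X$ are independent. The {\it index} of the locked circulation is
\[
\dim X-\dim Y=\operatorname{codim}Y-|E| .
\]

\begin{lem}\label{lock}
Given a locked circulation of index $k$, there are block Laplacians $L(t)$, $t>0$, with $k$ nonzero eigenvalues whose damping ratios are $O(1/t)$ as $t\to\infty$.
\end{lem}

\begin{proof}
Start with all weights equal to $t^{-1}I$. For each arc $e=(i\to j)$, add
\[
t^{-1}(ta_e+b_e)(ta_e+b_e)^T\ \text{ to }W_{ij},\qquad
t^{-1}(ta_e-b_e)(ta_e-b_e)^T\ \text{ to }W_{ji}.
\]
These two matrices differ by $2K_e$, where $K_e=a_eb_e^T+b_ea_e^T$. By (C1) we obtain a block Laplacian. It has the form $L(t)=tH+L_0+t^{-1}L_1$, where $H$ is symmetric and
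\[
x^THx=\sum_e(a_e^T\Delta_ex)^2,\qquad
(L_0x)_i=-\sum_{e\text{ incident to }i}K_e\Delta_ex .
\]
Thus $N(H)=X$. The diagonal blocks of $L_0$ vanish by (C1). The arc $e=(i\to j)$ contributes $-K_e$ to block $(i,j)$ and $K_e$ to block $(j,i)$. Hence $L_0$ is skew-symmetric.

We claim that the compression of $L_0$ to $X$ has null space $Y$. Let $x\in X$ and $\beta_e=b_e^T\Delta_ex$. Then
\[
(L_0x)_i=-\sum_{e\text{ incident to }i}\beta_ea_e .
\]
The space $X^\perp$ is spanned by the vectors $h_e$ that equal $a_e$ at the head of $e$, $-a_e$ at its tail, and zero elsewhere. Suppose that $L_0x=\sum_e\mu_eh_e$. By (C2) we may compare coefficients at each agent. The head of $e$ gives $\mu_e=-\beta_e$, and the tail gives $\mu_e=\beta_e$. So all $\beta_e$ vanish and $x\in Y$. Conversely, $L_0x=0$ for $x\in Y$.

The compression is therefore skew-symmetric of rank $k$, and it has $k$ nonzero imaginary eigenvalues. Lemma \ref{pert} in the Appendix completes the proof.
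\end{proof}

On a ring, this null space computation is the skew-symmetric counterpart of the one for the Maslov form of a cycle of Lagrangian subspaces \cite{Th}. For odd $m$ we shall also use other graphs.

\subsection{A Method to Enlarge a Locked Circulation}

Write $[f,g]$ for the label $(f+g,f-g)$. Its lock is $f+g$ and its flow is $f^2-g^2$. Its two equations in the definition of $Y$ say that $f$ and $g$ have the same values at both ends of the arc. A {\it tripod} consists of three arcs with a common tail and with labels
\[
\ell_k=[f_{k+1},f_{k+2}],\qquad k=1,2,3,
\]
where $f_1,f_2,f_3$ are independent and the subscripts are taken modulo $3$. The three flows of a tripod sum to zero, and its three locks are independent.

\begin{meth}\label{ops}
The following operations may be applied to a locked circulation.
\begin{enumerate}
\item {\it Subdivision.} Take an arc $i\to j$ labelled $[f,g]$, with $f,g$ independent. Replace it by a path $i\to p\to q\to j$ through two new agents, labelled $[f,g]$, $[f,-g]$, $[f,g]$.
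\item {\it Expansion.} Take a tripod with tail $c_1$, and add four new agents $c_2,c_3,p,q$. For $k=1,2,3$, move the tail of the arc labelled $\ell_k$ to $c_k$. Add an arc $c_k\to p$ labelled $\ell_{k+1}$ and an arc $c_k\to q$ labelled $\ell_{k+2}$.
\item {\it Merging.} Let $V_i$ be the span of all $a_e,b_e$ on arcs incident to $i$. Identify two agents $p,q$ for which $V_p\cap V_q=\{0\}$.
\end{enumerate}
\end{meth}

\begin{lem}\label{grow}
Each operation in Method \ref{ops} produces a locked circulation. Subdivision raises the index by $2$, expansion raises it by $6$, and merging preserves it. If a tripod is present before an operation, one with the same labels is present afterwards.
\end{lem}

\begin{proof}
Under subdivision and expansion, every old agent keeps the same incoming and outgoing labels. So tripods persist, and (C1) and (C2) need to be checked only at the new agents.

(a) In a subdivision, each new agent receives and sends the flow $f^2-g^2$, and its locks are $f\pm g$. The new equations for $Y$ are equivalent to the old ones together with four independent conditions: $f$ and $g$ have the same values at $p$ and $q$ as at $i$. Two arcs have been added, so the index rises by $4-2$.

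(b) In an expansion, each new agent meets one arc with each label $\ell_k$. These arcs are all outgoing or all incoming, so (C1) and (C2) hold. Let $\phi_i\in\R^3$ list the values of $f_1,f_2,f_3$ on $x_i$. In the equations for $Y$, an arc labelled $\ell_k$ allows $\phi$ to change only in coordinate $k$. The two arcs from $c_k$ to $p$ and $q$ show that $\phi_p$ and $\phi_q$ agree in coordinate $k$. This holds for every $k$, so $\phi_p=\phi_q$. The same two arcs then give $\phi_{c_k}=\phi_p$. Thus the new equations are equivalent to the old ones together with the twelve conditions
\[
\phi_{c_2}=\phi_{c_3}=\phi_p=\phi_q=\phi_{c_1}.
\]
Six arcs have been added, so the index rises by $12-6$.

(c) In a merging, no arc joins $p$ to $q$, since locks are nonzero. Condition (C1) follows by addition, (C2) follows from $V_p\cap V_q=\{0\}$, and tripods persist. The coefficient vectors of the equations for $Y$ lie in $\bigoplus_iV_i$. Merging applies to them the injective map induced by $V_p\oplus V_q\to V_p+V_q$, so their rank is unchanged.
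\end{proof}

\begin{lem}\label{exist}
For all $n,m\ge2$, there is a locked circulation on $n$ agents in $\R^m$ with index $\nu(n,m)$.
\end{lem}

\begin{proof}
Adding an agent with no arcs preserves the index. If two locked circulations on the same agents use complementary sets of coordinates, their union is a locked circulation and the indices add. Since $\nu(n,m+4)=\nu(n,m)+\nu(n,4)$, it is enough to treat $m=2,3,4,5$. Below, $f_1,\dots,f_m$ is a basis of $\R^m$.

{\it The case $m=2$.} Take an arc $1\to2$ labelled $[f_1,f_2]$ and an arc $2\to1$ labelled $[f_1,-f_2]$. The index is $2-2=0$. Repeated subdivision gives index $n-2$ for even $n$. One extra agent gives index $n-3$ for odd $n$.

{\it The case $m=3$.} We have $\nu(n+4,3)=\nu(n,3)+6$. By expansion, it suffices to find examples containing a tripod for $n=2,3,4,5$, with indices $0,0,2,4$. For $n=2$, take a tripod whose arcs all go from $1$ to $2$; its index is $3-3=0$. For $n=3$, add an agent to this example. For $n=4$, subdivide one of its arcs instead.

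For $n=5$, let $u,v,w$ be a basis and take the following arcs and labels $(a_e,b_e)$:
\[
\begin{array}{cccc}
1\to2&2\to3&3\to4&4\to1\\
(w,v)&(u,v)&(w,u)&(u,w)
\end{array}
\]
\[
\begin{array}{ccc}
5\to1&5\to2&5\to3\\
(v-u,\,w)&(v,\,u-w)&(v-w,\,-u).
\end{array}
\]
The flows on the ring are $vw$, $uv$, $uw$, $uw$. The flows out of agent $5$ are $vw-uw$, $uv-vw$, $uw-uv$. Hence (C1) holds. The locks at agents $1,\dots,5$ are
\[
\{u,w,v-u\},\quad\{w,u,v\},\quad\{u,w,v-w\},\quad\{w,u\},\quad\{v-u,v,v-w\},
\]
so (C2) holds. The equations for $Y$ say that $u$ and $w$ are constant over all five agents, and that $v$ is constant over agents $1,2,3,5$. The index is therefore $11-7=4$. The arcs from $5$ to $1,3,2$ have the labels $[g_1,g_2]$, $[g_2,g_3]$, $[g_3,g_1]$, where
\[
2g_1=v-u+w,\qquad 2g_2=v-u-w,\qquad 2g_3=v+u-w .
\]
They form a tripod.

{\it The case $m=4$.} For even $n$, use two copies of the case $m=2$. For $n=3$, take the six arcs
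\begin{equation}\label{seed}
\begin{array}{lll}
1\to2:&[f_1,f_2],&[f_3,f_4],\\
2\to3:&[f_1,f_4],&[f_3,-f_2],\\
3\to1:&[f_1,-f_2],&[f_3,-f_4].
\end{array}
\end{equation}
Each row has total flow $f_1^2-f_2^2+f_3^2-f_4^2$, and the four locks in any two rows are independent. The space $Y$ consists of the vectors $\one\otimes b$, so the index is $8-6=2$. Now subdivide one arc labelled $[f_1,f_2]$ and one labelled $[f_3,f_4]$. Merge the two new agents of the first path with those of the second, in pairs. This adds $2$ agents and raises the index by $4$. Repetition gives index $2(n-2)$ for every odd $n$.

{\it The case $m=5$.} If $n\not\equiv3\pmod4$, then $\nu(n,5)=\nu(n,2)+\nu(n,3)$, and we are done. For $n=3$, remove the arc labelled $[f_1,-f_2]$ from (\ref{seed}), and insert two arcs $1\to3$ labelled $[f_2,f_5]$ and $[f_5,f_1]$. The net flows are unchanged. At agents $1$ and $3$, the lock $f_1-f_2$ is replaced by two locks with the same span as $f_1-f_2$ and $f_1+f_5$, so (C2) still holds. The index is $9-7=2$, and agent $1$ is the tail of a tripod in $f_1,f_2,f_5$.

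Expand this tripod, and subdivide an arc labelled $[f_3,f_4]$ twice. Merge the four agents created by the expansion with the four created by the subdivisions, in pairs. This adds $4$ agents and raises the index by $10$, and the step can be repeated. Since $\nu(3,5)=2$ and $\nu(n+4,5)=\nu(n,5)+10$, the remaining values of $n$ are covered.
\end{proof}

\subsection{The Exact Count}

\begin{thm}\label{count}
Let $n,m\ge2$ and $0<\varepsilon\le1/(nm)$. The largest number of nonzero eigenvalues with damping ratio less than $\varepsilon$ that an admissible system can have is
\[
\nu(n,m)=2\left\lfloor\frac{(n-2)m}{4}\right\rfloor .
\]
This number is attained by a balanced system.
\end{thm}

\begin{proof}
Write $\nu=\nu(n,m)$. Lemmas \ref{lock} and \ref{exist} give a balanced system with at least $\nu$ such eigenvalues.

Such eigenvalues are nonreal, so their number is even. Suppose that an admissible system has at least $\nu+2$ of them. Since $m\ge2$, we have $\nu+2\le nm/2$, and hence
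\[
\sum_j\bigl(1-\zeta(\lambda_j)\bigr)>(\nu+2)(1-\varepsilon)\ge\nu+\frac32\ge\frac{(n-2)m}{2}.
\]
This contradicts (\ref{sum}).
\end{proof}

\begin{cor}\label{sharp}
For $n,m\ge2$, the infimum of $\sum_j\zeta(\lambda_j)$ over balanced systems lies between $nm/2$ and $nm/2+3/2$. It equals $nm/2$ whenever $4$ divides $(n-2)m$.
\end{cor}

\begin{proof}
The lower bound is (\ref{sum}). Letting $\varepsilon\to0$ in Theorem \ref{count} shows that the infimum is at most $(n-1)m-\nu(n,m)$.
\end{proof}

\begin{rem}
Light damping requires a wide range of gains. Suppose that a block Laplacian has $\alpha I\preceq W_{ij}\preceq\kappa\alpha I$ for all $i\ne j$, and let $\mu\ne0$ be an eigenvalue. Its eigenvector satisfies $\sum_ix_i=0$. Then (\ref{dir}) gives $\re\mu\ge n\alpha$, and (\ref{key}) gives $|\mu|^2\le2(n-1)\kappa\alpha\re\mu$. So $\zeta(\mu)\ge(2\kappa)^{-1/2}$. In Lemma \ref{lock} we have $\kappa=O(t^2)$. For fixed $n$ and $m$, all $\nu(n,m)$ lightly damped modes therefore attain the best possible order $\kappa^{-1/2}$.
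\end{rem}

\section{THE EIGENVALUE REGION}

We now find the exact counterpart of the Dmitriev--Dynkin sector. For $n=2$ all eigenvalues are real, by (\ref{sum}). For $n\ge3$ and $m\ge2$, Theorem \ref{count} gives no lightly damped mode precisely when $n=3$ and $m\in\{2,3\}$. We first record some formulas for three agents.

Number the agents $0,1,2$ modulo $3$. For symmetric $S_j$ and $K$, the weights
\begin{equation}\label{three}
W_{j,j+1}=S_j+K,\qquad W_{j+1,j}=S_j-K
\end{equation}
satisfy the balance condition in (\ref{lap}), and
\begin{equation}\label{act}
(Lx)_j=S_j(x_j-x_{j+1})+S_{j-1}(x_j-x_{j-1})-K(x_{j+1}-x_{j-1}).
\end{equation}
A complex vector $x$ with $\sum_jx_j=0$ is determined by its differences $d_j=x_{j+1}-x_j$, which are arbitrary subject to $\sum_jd_j=0$. In these variables,
\begin{equation}\label{form}
\|x\|^2=\frac13\sum_j\|d_j\|^2,\qquad
x^*Lx=\sum_jd_j^*S_jd_j-2\ii\im(d_0^*Kd_1).
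\end{equation}

\begin{thm}\label{region}
Let $n\ge3$ and $m\ge2$. A complex number $\lambda\ne0$ is an eigenvalue of some admissible system if and only if
\[
|\arg(-\lambda)|<\theta_{n,m}:=
\begin{cases}
\pi/4,&(n,m)=(3,2),\\
\pi/3,&(n,m)=(3,3),\\
\pi/2,&\text{otherwise}.
\end{cases}
\]
The system can always be chosen balanced.
\end{thm}

\begin{proof}
{\it Necessity}. We have $\re\lambda<0$, and (\ref{single}) says that $\sin^2\arg(-\lambda)<(n-2)m/4$.

{\it Sufficiency}. The block Laplacians form a convex cone. On this cone, the largest argument of a nonzero eigenvalue is a continuous function, and it vanishes at symmetric matrices. By the intermediate value theorem, scaling and conjugation, it suffices to show that its supremum is $\theta_{n,m}$. If $(n-2)m\ge4$, this follows from Theorem \ref{count}.

In the two remaining cases we choose $S_j$ and $K$ with $S_j\pm K\succeq0$, and add $t^{-1}I$ to each weight in (\ref{three}). This gives block Laplacians $tH+L_0+t^{-1}L_1$. Let $X_0$ consist of the vectors in $N(H)$ with $\sum_jx_j=0$. Both $L_0$ and $L_0^T$ annihilate the vectors $\one\otimes b$. So, by Lemma \ref{pert}, it is enough to find an eigenvalue with argument $\theta_{n,m}$ for the compression of $L_0$ to $X_0$.

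(a) For $m=2$, take
\[
K=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
S_0=\diag(t,t^{-1}),\quad S_1=\diag(t^{-1},t),\quad S_2=I .
\]
On $X_0$ we have $d_0=(0,\beta)^T$, $d_1=(\alpha,0)^T$ and $d_2=-(\alpha,\beta)^T$. By (\ref{form}),
\[
\|x\|^2=\tfrac23(|\alpha|^2+|\beta|^2),\qquad
x^*L_0x=|\alpha|^2+|\beta|^2+\bar\alpha\beta-\bar\beta\alpha .
\]
The compression has the eigenvalues $\frac32(1\pm\ii)$, with arguments $\pm\pi/4$.

(b) For $m=3$, let $O$ be the rotation through $2\pi/3$ about $z=(0,0,1)^T$. Put
\[
r_j=O^j(1,0,0)^T,\quad c_j=O^j(0,1,0)^T,\quad
a_j=\frac{r_j+z}{\sqrt2},\quad b_j=\frac{r_j-z}{\sqrt2},
\]
and take
\[
K=\diag(1,1,-1),\qquad S_j=ta_ja_j^T+t^{-1}b_jb_j^T+c_jc_j^T .
\]
Since $K=a_jb_j^T+b_ja_j^T+c_jc_j^T$, we have $S_j\pm K\succeq0$. The three equations $a_j^Td_j=0$ are independent, so $\dim X_0=3$.

The orthogonal map $(x_j)\mapsto(O^Tx_{j+1})$ preserves $X_0$ and commutes with $L_0$. Let $\omega=e^{2\pi\ii/3}$. On the complexification of $X_0$, this map has the three distinct eigenvalues $1,\omega,\bar\omega$. The eigenvectors are given by $d_j=c_j$, by
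\[
d_j=\omega^j(r_j-\ii c_j-z)=(\omega^{2j},\,-\ii\omega^{2j},\,-\omega^j)^T,
\]
and by its conjugate. They are therefore eigenvectors of the compression too. For the displayed vector, $|c_j^Td_j|=1$ and $d_0^*Kd_1=2\omega^2-\omega$. By (\ref{form}), $\|x\|^2=3$ and $x^*L_0x=3+3\sqrt3\,\ii$. The eigenvalue is $1+\sqrt3\,\ii$, with argument $\pi/3$.
\end{proof}

\section{POSITIVE DEFINITE WEIGHTS UNDER SIMILAR TRANSFORMATION}

Inequality (\ref{sum}) is invariant under similarity. So the transformation in \cite[Remark 4.1]{WSXW} cannot in general be chosen to give positive definite weights. Indeed, an admissible system has room for at most $(n-2)m/4$ freely prescribed conjugate pairs of stable eigenvalues. For large $n$ and $m$, Example \ref{four} supplies about half of this number.

\begin{cor}\label{place}
Any $\lfloor n/4\rfloor\lfloor m/2\rfloor$ pairs of nonreal conjugate numbers with negative real parts, repetitions allowed, are part of the spectrum of some balanced system.
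\end{cor}

\begin{proof}
Choose $\varepsilon>0$ with $n\varepsilon<|\re\lambda|$ for every prescribed $\lambda$. Each pair $-\lambda-n\varepsilon$, $-\bar\lambda-n\varepsilon$ has the form $c(1-e^{\pm\ii\theta})$ with $c>0$ and $0<\theta<\pi$. Choose disjoint groups of four agents and disjoint pairs of coordinates. On each combination of a group and a coordinate pair, place the semidefinite weights of Example \ref{four} for one of these values of $\theta$, multiplied by the corresponding $c$. The resulting matrix $L$ is a direct sum of these copies and a zero block. Adding $\varepsilon I$ to every weight gives a block Laplacian, and it adds $n\varepsilon I$ to $L$ on the subspace $\sum_ix_i=0$.
\end{proof}

For three agents the upper bound is attained. We can then prescribe a whole matrix, and even a switched family of matrices.

\begin{thm}\label{univ}
Let $\{B_s\}$ be a family of real $d\times d$ matrices. The following statements are equivalent.

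1) There is $P\succ0$ such that $B_s^TP+PB_s\prec0$ for all $s$.

2) There are balanced systems $A_s$ with $n=3$ and $m=2d$, matrices $N_s$, and one invertible matrix $T$ such that, for all $s$,
\[
T^{-1}A_sT=\diag(0_{m\times m},\,B_s,\,N_s).
\]
If $d$ is even, then 1) does not imply 2) with any smaller $m$, even for a single matrix.
\end{thm}

\begin{proof}
Assume 2). Let $V$ consist of the columns of $T$ that belong to the block $B_s$, so that $A_sV=VB_s$. With $P=V^TV$ we have
\[
B_s^TP+PB_s=V^T(A_s+A_s^T)V .
\]
The first $m$ columns of $T$ span $N(A_s)$, so the range of $V$ meets $N(A_s)$ only in $0$. Lemma \ref{basic} now gives 1).

Assume 1). Write
\[
-P^{1/2}B_sP^{-1/2}=3R_s+\sqrt3\,Z_s,
\]
where $R_s\succ0$ and $Z_s$ is skew-symmetric. Let $p_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)^T$, let $J$ be the rotation of $\R^2$ through $\pi/2$, and let $\Pi_j=p_{j+2}p_{j+2}^T$. In (\ref{three}), take the symmetric matrices
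\[
K=J\otimes Z_s,\qquad S_j=(I-\Pi_j)\otimes R_s+t_s\,\Pi_j\otimes I_d .
\]
In the orthonormal basis $Jp_{j+2},p_{j+2}$ of $\R^2$,
\[
S_j\pm K=\begin{bmatrix}R_s&\pm Z_s\\ \pm Z_s^T&t_sI_d\end{bmatrix}.
\]
This is positive definite for large $t_s$. Let $L_s$ be the resulting block Laplacian and $A_s=-L_s$.

Consider the $d$-dimensional subspace of vectors $x_j=p_j\otimes y$, $y\in\R^d$. It does not depend on $s$, and it is orthogonal to the vectors $\one\otimes b$. We have
\[
\Pi_j(p_j-p_{j+1})=0,\qquad \sum_jp_j=0,\qquad p_{j+1}-p_{j-1}=\sqrt3\,Jp_j .
\]
Substitution in (\ref{act}) gives
\[
(L_sx)_j=p_j\otimes(3R_s+\sqrt3\,Z_s)y .
\]
The transpose $L_s^T$ is obtained by changing the sign of $K$, so it also preserves this subspace. Thus the vectors $\one\otimes b$, this subspace and their common orthogonal complement are all invariant under every $A_s$. In the coordinate $P^{-1/2}y$, the middle block is $B_s$. This proves 2).

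Finally, let $d$ be even, and take a stable real matrix $B$ whose $d$ damping ratios are all less than $1/(2d)$. If $B$ is similar to a direct summand of an admissible system with three agents, then (\ref{sum}) gives $d-\frac12<m/2$. Hence $m\ge2d$.
\end{proof}

\begin{rem}
The family $\{A_s\}$ satisfies the assumptions of the switching theorem \cite[Theorem 5.1]{WSXW}. Already with three agents, those assumptions therefore allow every trajectory of every switched linear system with a strict common quadratic Lyapunov function, provided that $m$ is large enough.
\end{rem}

\section{CONCLUSIONS}

For admissible systems, the damping ratios sum to at least $nm/2$. For all $n,m\ge2$, exactly $2\lfloor(n-2)m/4\rfloor$ of them can be made arbitrarily small together. For $n\ge3$ and $m\ge2$, the nonzero eigenvalues fill the open left half-plane, except that three agents in dimensions $2$ and $3$ give open sectors of half-angles $\pi/4$ and $\pi/3$. Three agents in dimension $2d$ reproduce every switched system of order $d$ with a strict common quadratic Lyapunov function.

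Two quantities are not determined here. When $4$ does not divide $(n-2)m$, the infimum of the total damping is known only to within $3/2$. For large $n$ and $m$, the fraction of the spectrum that can be prescribed freely in conjugate pairs lies between about $1/4$ and $1/2$.

\section{APPENDIX: A PERTURBATION LEMMA}

The {\it compression} of a matrix $L_0$ to a subspace $X$ is the map that sends $x\in X$ to the orthogonal projection of $L_0x$ onto $X$. The following fact is standard; compare \cite{FW}.

\begin{lem}\label{pert}
Let $L(t)=tH+L_0+t^{-1}L_1$ be real, with $H$ symmetric and positive semidefinite. Let $\Gamma$ be the compression of $L_0$ to $X=N(H)$. As $t\to\infty$, $\dim X$ eigenvalues of $L(t)$ converge to the eigenvalues of $\Gamma$, with multiplicity. If $\Gamma$ is skew-symmetric, their real parts are $O(1/t)$.
\end{lem}

\begin{proof}
Write $L(t)-\mu I$ in blocks with respect to $X\oplus X^\perp$, with $\mu$ in a bounded set. The second diagonal block is $tH'+O(1)$, where $H'$ is invertible of order $r=\dim X^\perp$. The off-diagonal blocks are $O(1)$. For large $t$, the Schur complement is therefore $\Gamma-\mu I+O(1/t)$. It follows that
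\[
t^{-r}\det(L(t)-\mu I)\longrightarrow\det H'\,\det(\Gamma-\mu I)
\]
uniformly on bounded sets. Hurwitz's theorem on zeros gives the first statement.

If $\mu$ is one of these eigenvalues, the Schur complement annihilates a unit vector $v$. Then $\mu=v^*\Gamma v+O(1/t)$, and $v^*\Gamma v$ is imaginary when $\Gamma$ is skew-symmetric.
\end{proof}

\end{document}
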